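\documentclass[12pt]{amsart}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\sgn}{\operatorname{sign}}

\begin{document}

\title[Optimal separation times]{Optimal separation times for MCMC with an estimated acceptance ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Metropolis Hastings MCMC when the log target ratio is available only through independent unbiased estimates, with a known bound on the $p$th central moment for some $p>1$. We find, up to constant factors, the expected number of estimates that any algorithm needs in order to return the first $n$ states of an exact chain with probability $1-\delta$. The exact chain is the penalty method with a fixed penalty. The algorithm may store estimates and request them adaptively.

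Let $\nu=1/(p-1)$. If the two processes are coupled one step at a time, as by Nicholls, Fox and Muir Watt, the cost is $n(n/\delta)^{\nu}$. If any coupling is allowed, it is
\[
n+\sqrt{n\kappa}\,(\sqrt n/\delta)^{\nu},
\]
where $\kappa=\min(n,K)$ on $K\ge4$ states and $\kappa=\min(n,(\sqrt n/\delta)^{d/\beta})$ for $\beta$-H\"older log densities on $[0,1]^d$. These are worst cases over targets and noise distributions. They hold for $\delta\le0.01$, $n\ge C\log(1/\delta)$ and symmetric proposal densities which are bounded below (locally, on the cube). At fixed $\delta$, with $m$ estimates per step and no structure in the target, the best separation times are therefore of order $m^{p-1}$ and $m^{2p-2}$. With three moments and arbitrary couplings, a bounded $m$ suffices for runs of every length if and only if $\beta\ge d$.
\end{abstract}
\maketitle

\section{Introduction}

In many applications of Markov chain Monte Carlo (MCMC) the ratio of target densities has to be estimated by a second simulation. If the estimate of the log ratio is normal with known variance, the penalty method of Ceperley and Dewing 1999~\cite{CD} removes the resulting bias. Real estimates are not normal, and the chains which use them are usually inexact.

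Nicholls, Fox and Muir Watt 2012~\cite{NFM} measured the damage by the \emph{separation time}. This is the number of steps for which an inexact chain returns the very same states as a coupled exact chain. With $m$ samples at each step they obtained order $m$ for the naive plug-in algorithm, assuming a normal approximation with error $O(m^{-1/2})$. For normal samples of unknown variance they obtained order $m^{3/2}$. These results concern two algorithms and one kind of coupling. They leave open what a better algorithm could do with the same samples.

We answer this question for independent unbiased samples with a bounded $p$th moment, in the worst case over the noise. We allow every algorithm, including those which pool samples across steps or build a surrogate for the target. For couplings of the kind used in \cite{NFM} the best separation time has order $m^{p-1}$. So order $m$ cannot be improved under a variance bound alone, while a third moment gives $m^2$ and no more. Neither a small state space nor a smooth target changes this.

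For arbitrary couplings the size of the problem matters. Under a variance bound, $n$ exact steps on $K$ states cost of order $n\sqrt{\min(n,K)}$ samples. For $K\ge n$ this is $n^{3/2}$, and the lower bound holds even for an algorithm which has only to imitate independent draws from a nearly uniform target. For smooth targets there are two thresholds. Smoothness begins to help at $\beta=d/2$. If $p>2$, the cost becomes linear in $n$ at $\beta=d(p-1)/(2p-4)$. Throughout, the upper bounds refer to a penalty method chain with a fixed penalty, which may be as small as we please. The lower bounds also cover the Metropolis chain and the vanishing penalty of \cite{NFM}, for proposals which are bounded below in the sense of Section~\ref{sec:exact}.

Section~\ref{sec:match} defines the problem and states the results, and Section~\ref{sec:known} compares them with earlier work. In Section~\ref{sec:upper} we give algorithms which attain the bounds. In Section~\ref{sec:lower} we show that no algorithm does better. Section~\ref{sec:examples} works out some special cases, and a short discussion follows. Two lemmas are proved in Appendices A and B.

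\section{Matching an exact chain}\label{sec:match}

\subsection{Exact chains}\label{sec:exact}
Let the target have density $\pi(\theta)\propto e^{\ell(\theta)}$ with respect to a measure $\mu$ on $E$, and let $D(\theta,\theta')=\ell(\theta')-\ell(\theta)$. The exact chain $\Theta_t$ starts at a given state $\theta_0$. It draws a candidate from a symmetric density $q(\theta,\cdot)$ and accepts with probability $\alpha(D)$. Candidates outside $E$ are rejected. We call $\alpha:\mathbb R\to[0,1]$ an \emph{acceptance function} if
\begin{equation}\label{eq:alpha}
\alpha(D)=e^{D}\alpha(-D)\quad\text{for all }D,\qquad \alpha(D)\ge 1/5\quad\text{for }|D|\le1.
\end{equation}
The first condition is detailed balance. The Metropolis and Barker rules are examples.

The penalty method draws $y\sim N(D,s^2)$ and accepts with probability $\min\{1,e^{y-s^2/2}\}$. Its mean acceptance probability $\alpha_s(D)$ satisfies detailed balance \cite{CD}. Since $\min(1,ab)\ge\min(1,a)\min(1,b)$, we have
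\[
\alpha_s(D)\ge 2\Phi(-s/2)\min\{1,e^D\}.
\]
Hence $\alpha_s$ is an acceptance function for $0<s\le1$, and for small $s$ it loses little against the Metropolis rule.

We treat two classes of target. In both, $\mu$ is the uniform probability measure and $c_0\in(0,1]$ is a constant.
\begin{itemize}
\item \emph{Finite class.} Here $E$ has $K\ge4$ points and $\ell$ is arbitrary. We assume $q\ge c_0$.
\item \emph{H\"older class.} Here $E=[0,1]^d$ and $\beta>0$. The derivatives of $\ell$ of order $0,\dots,\lceil\beta\rceil-1$ are bounded by one. Those of the highest order are H\"older continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant one. We assume $q(\theta,\theta')\ge c_0$ when $|\theta-\theta'|\le c_0$, as for a random walk proposal of fixed scale.
\end{itemize}

\subsection{Algorithms and couplings}
Fix $p>1$ and put $\nu=1/(p-1)$. A \emph{call} at a pair $(\theta,\theta')$ returns a fresh sample $W$ from an unknown distribution depending on the pair, with
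\begin{equation}\label{eq:moment}
\E W=D(\theta,\theta'),\qquad \E|W-D(\theta,\theta')|^p\le1.
\end{equation}
A \emph{problem} is a target in the class together with such a family of distributions.

An algorithm is given $p$, the class, $q$, $\alpha$, $\theta_0$, $n$ and $\delta$. It makes calls at any pairs, chosen adaptively and at random, and emits $X_1,\dots,X_n$ in order. We set $X_0=\theta_0$. Its \emph{cost} is the supremum over problems of the expected number of calls. Memory and computation are free.

For a coupling of $X$ with $\Theta$, let $T=\min\{t:X_t\ne\Theta_t\}$ be the separation time. The algorithm \emph{matches} the exact chain if every problem admits a coupling with $\Pr(T\le n)\le\delta$. Equivalently, the laws of the two paths are within $\delta$ in total variation, which we denote by $\|\cdot\|$. Let $N(n,\delta)$ be the least cost of matching.

Let $H_t$ be the record of the algorithm, including its calls, replies and random numbers, at the moment it emits $X_t$. The record $H_0$ contains only $X_0$. We call a coupling \emph{sequential} if, given $\mathcal F_t=\sigma(H_t,\Theta_0,\dots,\Theta_t)$, each of $H_{t+1}$ and $\Theta_{t+1}$ follows its own transition law. The coupling-separation algorithm of \cite{NFM} is of this kind. Let $N_{\rm seq}(n,\delta)$ be the least cost of matching by sequential couplings.

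\subsection{The cost of matching}
Constants below may depend on $p,c_0,\beta,d$ and, in upper bounds, on $s$. They never depend on $n$, $\delta$ or $K$. We write $\asymp$ for equality up to such constants, and take $C_0$ to be a sufficiently large constant.

\begin{theorem}\label{thm:seq}
Let $\alpha=\alpha_s$ with $0<s\le1$, let $0<\delta\le1/100$ and let $n\ge C_0\log(1/\delta)$. In either class,
\[
N_{\rm seq}(n,\delta)\asymp n\,(n/\delta)^{\nu}.
\]
\end{theorem}

\begin{theorem}\label{thm:main}
Under the same assumptions,
\begin{equation}\label{eq:main}
N(n,\delta)\asymp n+\sqrt{n\kappa}\,(\sqrt n/\delta)^{\nu},
\end{equation}
where $\kappa=\min(n,K)$ in the finite class and $\kappa=\min(n,(\sqrt n/\delta)^{d/\beta})$ in the H\"older class.
\end{theorem}

The proofs give somewhat more. Both lower bounds hold uniformly over all acceptance functions. The upper bound in Theorem~\ref{thm:seq}, and that in Theorem~\ref{thm:main} with $\kappa=n$, hold for any positive target on any state space, with any symmetric proposal.

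One might hope to beat Eqn~\ref{eq:main} by imitating a different exact process, chosen to suit the problem. If that process mixes in bounded time, only logarithmic factors can be gained.

\begin{corollary}\label{cor:any}
Assign to each problem in either class a process $\Theta_t$ such that, for an integer $\tau$ common to all problems,
\[
\|\Pr(\Theta_{t+j\tau}\in\cdot\mid\Theta_0,\dots,\Theta_t)-\pi\|\le2^{-j}\qquad(t\ge0,\ j\ge1).
\]
Let $\delta\le1/200$, and suppose $n'=\lfloor n/(\tau\lceil\log_2(n/\delta)\rceil)\rfloor$ is at least $C_0\log(1/\delta)$. An algorithm which matches these processes for $n$ steps with probability $1-\delta$ costs at least a constant times the right side of Eqn~\ref{eq:main}, evaluated at $(n',\delta)$.
\end{corollary}

\section{Known bounds for inexact simulation}\label{sec:known}

Andrieu and Roberts 2009~\cite{AR}, Alquier et al.\ 2016~\cite{AFEB} and Medina-Aguayo et al.\ 2016~\cite{MLR} bound the error of particular noisy chains. Ernst et al.\ 2019~\cite{MEXIT} construct couplings which maximize the separation time of two given processes. In our problem the inexact process is also ours to choose. Zhang et al.\ 2020~\cite{ZCD} give a lower bound on the batch size of exact acceptance tests which carry no state between steps. Johndrow et al.\ 2020~\cite{JPS} give lower bounds for subsampling in terms of the size of the data set.

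The closest results we know concern a single draw from a log-concave target with noisy gradients. Chen et al.\ 2026~\cite[Proposition 4.1]{CCDR} show that accuracy $\delta$ requires order $\delta^{-\nu}$ calls under a $p$th moment bound. For $p=2$ they attain this dependence on $\delta$ up to logarithms, and they also give upper bounds for noisy function values. Ou and Wang 2026~\cite{OW} obtain the sharp order for $p=2$ in fixed dimension.

Both papers prove their noise lower bounds by hiding the difference between two targets in rare large replies. The device is also familiar from mean estimation \cite{DLLO}, and we use it here. Applied to a whole path, the two-target argument gives the second term of Eqn~\ref{eq:main} with $\kappa=1$. On the other hand, $n$ separate draws at accuracy $\delta/n$ and at the single-draw rate cost $n(n/\delta)^\nu$. For $p=2$ and fixed $\delta$ this leaves the range from $n$ to $n^2$. Theorem~\ref{thm:main} locates the answer in that range, with no logarithmic gap.

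A square root of the number of states also appears in the sample amplification problem of Axelrod et al.\ 2020~\cite{AGSV}. There one is given exact draws and must produce more of them. Our family of targets is the usual hypercube of nonparametric statistics \cite{Tsy}. Our algorithms use truncation, as in \cite{CCDR}, together with the Poisson coins of Beskos et al.\ 2006~\cite{BPR} and a linear Bernoulli factory \cite{NP,Huber}.

\section{Algorithms which attain the bounds}\label{sec:upper}

\subsection{Normal estimates from non-normal samples}
The plan is to manufacture the normal estimator which the penalty method requires. Let $\aff(P,Q)=\int\sqrt{dP\,dQ}$ be the Hellinger affinity. We prove the following in Appendix A.

\begin{lemma}\label{lem:normal}
Let $0<\rho\le1$ and $0<h\le1/2$. There is a procedure which, given iid samples with unknown mean $D$ and $p$th central moment at most one, returns a variable whose law has affinity at least $1-3h^2$ with $N(D,\rho^2)$. The expected number of samples used is
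\[
O(\rho^{-2}+\rho^{-1-\nu}h^{-\nu}).
\]
\end{lemma}

Suppose a simulation makes at most $J$ draws, each from a law selected in the light of the past. Replace each law by another, having affinity at least $1-\gamma$ with it. Integrating out the draws in reverse order shows that the laws of the two complete runs have affinity at least $(1-\gamma)^J$. Since $\|P-Q\|^2\le2(1-\aff(P,Q))$, the output changes in total variation by at most
\begin{equation}\label{eq:chain}
\sqrt{2J\gamma}.
\end{equation}

\subsection{Fresh estimates}

\begin{algorithm}[Penalty method with fresh estimates]\label{alg:fresh}
Given $X_t=\theta$:
\begin{enumerate}
\item Draw $\theta'\sim q(\theta,\cdot)$. Apply Lemma~\ref{lem:normal} with $\rho=s$ to calls at $(\theta,\theta')$, and let $y$ be the result.
\item Move to $\theta'$ with probability $\min\{1,e^{y-s^2/2}\}$. Otherwise stay at $\theta$.
\end{enumerate}
\end{algorithm}

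The cost is $O(nh^{-\nu})$. At each step $y$ can be coupled to an exact $N(D,s^2)$ variable, so that the two differ with probability at most $\sqrt6\,h$. Until separation, give the exact chain this variable, the same candidate and the same acceptance uniform. Afterwards run it independently. This coupling is sequential, and $h=\delta/(\sqrt6\,n)$ gives the upper bound in Theorem~\ref{thm:seq}.

If any coupling is allowed, Eqn~\ref{eq:chain} shows that $h=\delta/\sqrt{6n}$ suffices. This is the upper bound in Theorem~\ref{thm:main} with $\kappa=n$.

\subsection{Stored estimates}
In both classes there are nodes $x_1,\dots,x_K$ and known weights $w_i(\theta)$ such that
\begin{equation}\label{eq:interp}
\Big|D(\theta,\theta')-\sum_i\big(w_i(\theta')-w_i(\theta)\big)D(\theta_0,x_i)\Big|\le\frac{s\delta}{\sqrt n}.
\end{equation}
For a constant $L\ge1$, at most $L$ weights are non-zero at any $\theta$, and $|w_i|\le L$.

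In the finite class the nodes are the states and the weights are indicators. In the H\"older class, divide $E$ into equal cubes of side $\lambda$, and use tensor product Lagrange interpolation of degree $\lceil\beta\rceil-1$ in each cube. This reproduces the Taylor polynomial of $\ell$, so the error is $O(\lambda^\beta)$. Eqn~\ref{eq:interp} therefore holds with $K=O((\sqrt n/\delta)^{d/\beta})$ nodes.

If $K>n$ then $\kappa\asymp n$, and Algorithm~\ref{alg:fresh} suffices. Suppose $K\le n$, so that $K=O(\kappa)$. Set $r=\lceil n/K\rceil$ and $s_0^2=s^2/(4L^3)$. We keep a store of numbers for each node, initially empty.

\begin{algorithm}[Penalty method with stored estimates]\label{alg:stored}
Given $X_t=\theta$:
\begin{enumerate}
\item Draw $\theta'\sim q(\theta,\cdot)$ and set $b_i=w_i(\theta')-w_i(\theta)$.
\item For each $i$ with $b_i\ne0$, remove the next number $Y_i$ from store $i$. If the store is empty, first refill it as follows. Apply Lemma~\ref{lem:normal} with $\rho=s_0/\sqrt r$ to calls at $(\theta_0,x_i)$, giving $Y$. Draw independent $Z_1,\dots,Z_r\sim N(0,s_0^2)$, and store the $r$ numbers $Y+Z_j-\overline Z$.
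\item Let $y$ be $\sum_ib_iY_i$ plus an independent centred normal variable of variance $s^2-s_0^2\sum_ib_i^2$. Move to $\theta'$ with probability $\min\{1,e^{y-s^2/2}\}$. Otherwise stay at $\theta$.
\end{enumerate}
\end{algorithm}

The variance in step 3 is non-negative because $\sum_ib_i^2\le4L^3$. At most $2Ln$ numbers are removed, so there are at most $J=(2L+1)K$ refills. Take $h=\delta/(2\sqrt{6J})$. By Eqn~\ref{eq:chain}, replacing every $Y$ by an exactly normal variable changes the law of the path by at most $\delta/2$.

After this replacement, store $i$ supplies iid $N(D(\theta_0,x_i),s_0^2)$ variables, and each is used once. Given the candidate and the numbers used earlier, $y$ is then normal with variance $s^2$. By Eqn~\ref{eq:interp} its affinity with $N(D(\theta,\theta'),s^2)$ is at least $e^{-\delta^2/8n}\ge1-\delta^2/(8n)$. A second use of Eqn~\ref{eq:chain} adds $\delta/2$, so the algorithm matches the exact chain. Since $r\le2n/K$, its cost is
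\[
O\Big(K\big[r+r^{(1+\nu)/2}(\sqrt K/\delta)^\nu\big]\Big)=O\Big(n+\sqrt{nK}\,(\sqrt n/\delta)^\nu\Big).
\]
This completes the upper bound in Theorem~\ref{thm:main}.

\section{Lower bounds and separation times}\label{sec:lower}

In this section $\alpha$ is any acceptance function, and $N$ is the cost of an algorithm which matches the exact chain. All our targets satisfy $|\ell|\le\varepsilon$ for some $\varepsilon\le1/4$. For such a target define the \emph{rare replies}
\begin{equation}\label{eq:rare}
W=D(\theta,\theta')\,B/\eta,\qquad B\sim\text{Bernoulli}(\eta),\qquad \eta=\big(2(2\varepsilon)^p\big)^\nu\le1,
\end{equation}
with a fresh $B$ at each call. They are unbiased, and
\[
\E|W-D|^p\le(2\varepsilon)^p(\eta^{1-p}+1)\le1,
\]
so Eqn~\ref{eq:moment} holds. Note that $\eta\asymp\varepsilon^{1+\nu}$. By Wald's identity the expected number of calls with $B=1$ is at most $\eta N$.

\subsection{Sequential couplings}\label{sec:seqlower}
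We first prove the lower bound in Theorem~\ref{thm:seq}. On the cube let $g(\theta)$ be the first coordinate of $\theta$. In the finite class let $g$ be the indicator of $\lfloor K/2\rfloor$ states. Consider the two targets $\ell_v=v\varepsilon g$, $v=\pm1$, with rare replies, and let $P_v$ be their exact kernels.

By Eqn~\ref{eq:alpha}, $\alpha(x)-\alpha(-x)\ge x/5$ for $0\le x\le1$. The condition on $q$ then gives a constant $c>0$ such that, for all $\theta$,
\begin{equation}\label{eq:kernels}
\|P_+(\theta,\cdot)-P_-(\theta,\cdot)\|\ge\frac{\varepsilon}{10}\int_E q(\theta,\theta')|g(\theta')-g(\theta)|\,\mu(d\theta')\ge c\varepsilon.
\end{equation}
Take $\varepsilon=13\delta/(cn)$. For large $C_0$ we have $\varepsilon\le1/4$, and both targets lie in the class.

Let $A_v(H_t,\cdot)$ be the law of $X_{t+1}$ given $H_t$ in problem $v$, and let
\[
\Delta_v(H_t)=\|A_v(H_t,\cdot)-P_v(X_t,\cdot)\|.
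\]
In a sequential coupling, $\Pr(T=t+1\mid\mathcal F_t)\ge\Delta_v(H_t)$ on the event $T>t$. Summing over $t$ gives $\E\sum_{t<\min(T,n)}\Delta_v(H_t)\le\delta$. By Markov's inequality, in problem $v$,
\begin{equation}\label{eq:hazard}
\Pr\Big(\sum_{t<n}\Delta_v(H_t)>4\delta\Big)\le\delta+\frac14.
\end{equation}
This is a statement about the algorithm alone.

Now run the algorithm on both problems, with the same random numbers and the same variables $B$. The records agree until the first non-zero reply, which occurs at the same call in both runs. For a record $H_t$ with only zero replies, let $z(H_t)$ be the probability of a non-zero reply during the next step. Then $\|A_+(H_t,\cdot)-A_-(H_t,\cdot)\|\le z(H_t)$, and Eqn~\ref{eq:kernels} gives
\begin{equation}\label{eq:triangle}
\Delta_+(H_t)+\Delta_-(H_t)+z(H_t)\ge c\varepsilon.
\end{equation}

Suppose $\eta N\le\delta$. The probability of any non-zero reply is then at most $\delta$. This probability is also the expectation of the sum of $z(H_t)$ over those $t<n$ for which $H_t$ has only zero replies. So, except with probability $\delta+1/4$, every reply is zero and $\sum_{t<n}z(H_t)\le4\delta$.

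As $3(\delta+1/4)<1$, with positive probability this happens and neither event in Eqn~\ref{eq:hazard} occurs. Summing Eqn~\ref{eq:triangle} then gives $13\delta=c\varepsilon n\le12\delta$, a contradiction. Hence $N>\delta/\eta\asymp n(n/\delta)^\nu$, and Theorem~\ref{thm:seq} is proved.

\subsection{Many hidden signs}
For arbitrary couplings we hide $k$ signs in the target and ask for a guess which gets most of them right. The path of the exact chain says a little about every sign. The algorithm knows a few signs exactly, and knows nothing about the others. The next lemma, proved in Appendix B, compares the two situations.

\begin{lemma}\label{lem:vote}
Let $k$ be odd, let $\xi_1,\dots,\xi_k\in\{-1,1\}$ be independent, and let $G=\sgn\sum_j\xi_j$.
\begin{enumerate}
\item[(a)] If every $\xi_j$ has mean $b\ge0$, then $\E G\ge\frac13\min(b\sqrt k,1)$.
\item[(b)] If $i$ of the $\xi_j$ are constant and the others have mean zero, then $\E G\le2i/\sqrt k$.
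\end{enumerate}
\end{lemma}

Let $k$ be odd, with $k\le K/4$ in the finite class. We choose disjoint sets $R,C_1^+,C_1^-,\dots,C_k^+,C_k^-$ and functions $g_1,\dots,g_k$ with the following properties. The constants $c_1>0$ and $J_1$ do not depend on $k$.
\begin{enumerate}
\item[(i)] The $g_j$ have disjoint supports and vanish on $R$. Also $|g_j|\le1$, and $g_j=\pm1$ on $C_j^\pm$.
\item[(ii)] The sets $C_j^\pm$ have a common measure $\mu_C\ge c_1/k$, and $q\ge c_0$ on $R\times C_j^\pm$.
\item[(iii)] If $|\ell|\le1/4$, then from any state the exact chain is in $R$ after $J_1$ steps with probability at least $c_1$.
\end{enumerate}

In the finite class, give each $C_j^\pm$ exactly $\lfloor K/4k\rfloor$ states and let $R$ be the rest. Let $g_j$ be the difference of the indicators of $C_j^+$ and $C_j^-$, and take $J_1=1$.

In the H\"older class, fix a subcube of diameter at most $c_0$ and let $R$ be one half of it. In the other half place $2k$ disjoint equal cubes, with sides of order $k^{-1/d}$. Fix a smooth bump with values in $[0,1]$, supported inside the unit cube and equal to one on a smaller concentric cube. Let $g_j$ be the difference of copies of this bump, rescaled to the $j$th pair of cubes, and let $C_j^\pm$ be their plateaux. Property (iii) holds because moves of length at most $c_0$ are made with density at least $c_0/5$.

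For $v\in\{-1,1\}^k$ let
\[
\ell_v=\varepsilon\sum_{j=1}^kv_jg_j.
\]
On the cube the H\"older norm of $\ell_v$ is $O(\varepsilon k^{\beta/d})$.

\subsection{Guessing the signs from a path}\label{sec:guess}
Whenever a path moves from $\theta\in R$ to $\theta'\in C_j^\pm$, we record the \emph{mark} $(j,\pm)$ with probability $c_0/q(\theta,\theta')$. For the exact chain at any state of $R$, this mark is recorded at the next step with probability $c_0\mu_C\,\alpha(\pm\varepsilon v_j)$. That probability does not depend on the state, so the successive marks of an infinite run are iid. The index $j$ is uniform. By detailed balance, the sign has conditional mean $v_jb$, where
\[
b=\tanh(\varepsilon/2)\ge\varepsilon/3.
\]

By (ii) and (iii), each block of $J_1+1$ steps contains a mark with conditional probability at least $2c_0c_1^2/5$. A Chernoff bound gives a constant $c_2>0$ such that, for large $n$, the first $n$ steps contain at least $c_2n$ marks except with probability $e^{-c_2n}$.

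We can now fix the parameters. Set
\[
\varepsilon=\frac{270\,\delta}{\sqrt{c_2n/12}}.
\]
Let $k$ be the largest odd integer not exceeding $\max(1,c_3\kappa)$, and let $r$ be the largest odd integer not exceeding $c_2n/(4k)$. Choose the constant $c_3$ small and then $C_0$ large. Then $r$ exists, $\varepsilon\le1/4$, and $k\le K/4$ in the finite class. In the H\"older class $\varepsilon k^{\beta/d}=O(c_3^{\beta/d}+\varepsilon)$, so every $\ell_v$ belongs to the class. Moreover
\[
k\asymp\kappa,\qquad c_2n/12\le rk\le c_2n/4,\qquad b\sqrt{rk}\ge90\,\delta.
\]

\begin{algorithm}[Guessing the signs]\label{alg:guess}
Given a path:
\begin{enumerate}
\item Draw $M\sim\text{Poisson}(2rk)$ and keep the first $M$ marks. If there are too few, keep none.
\item If at least $r$ of the marks kept have index $j$, let $\hat v_j$ be the majority sign among the first $r$ of them. Otherwise choose $\hat v_j$ by a fair coin.
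\end{enumerate}
\end{algorithm}

The score of the guess is $G=\sgn\sum_jv_j\hat v_j$. First apply Algorithm~\ref{alg:guess} to an infinite run of the exact chain. The numbers of marks kept with each index are independent Poisson$(2r)$ variables. By Chebyshev's inequality, each is at least $r$ with probability at least $1/2$. The products $v_j\hat v_j$ are therefore iid, and by Lemma~\ref{lem:vote}(a) their mean is at least $\frac16\min(b\sqrt r,1)$. Using the same lemma again,
\[
\E G\ge\tfrac1{18}\min(b\sqrt{rk},1)\ge5\delta.
\]

Cutting the run to $n$ steps matters only if there are fewer than $M$ marks. This has probability at most $e^{-c_2n}+\Pr(M>c_2n)\le2e^{-c_2n/6}\le\delta$, for large $C_0$. So the cut changes $\E G$ by at most $2\delta$. Replacing the exact path by the output of a matching algorithm changes it by at most a further $2\delta$. For that output, for every $v$ and any replies satisfying Eqn~\ref{eq:moment}, we conclude that
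\begin{equation}\label{eq:advantage}
\E G\ge\delta.
\end{equation}

\subsection{The cost of a good guess}\label{sec:cost}
Let $v$ be uniform on $\{-1,1\}^k$, and use the rare replies of Eqn~\ref{eq:rare}. Let $S$ be the set of indices $j$ for which the support of $g_j$ contains an endpoint of some call with $B=1$. Then $\E|S|\le2\eta N$.

Condition on the whole record, the variables $B$, the signs indexed by $S$, and the random numbers used in Algorithm~\ref{alg:guess}. These determine $\hat v$. Their likelihood does not involve the signs outside $S$, so those signs remain independent and uniform. Lemma~\ref{lem:vote}(b) and Eqn~\ref{eq:advantage} give
\[
\delta\le\E G\le\frac{2\,\E|S|}{\sqrt k}\le\frac{4\eta N}{\sqrt k}.
\]
Hence
\[
N\ge\frac{\delta\sqrt k}{4\eta}\asymp\sqrt{n\kappa}\,(\sqrt n/\delta)^\nu.
\]

It remains to obtain the term $n$ in Eqn~\ref{eq:main}. Repeat Section~\ref{sec:guess} with $k=1$ and the same $\varepsilon$. Use $N(D,\sigma^2)$ replies, where the constant $\sigma$ makes the $p$th central moment equal to one. Averaging Eqn~\ref{eq:advantage} over $v=\pm1$ shows that the laws of the two records are at least $\delta$ apart in total variation.

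The two means at any call differ by at most $4\varepsilon$. The Kullback--Leibler divergence between the records is therefore at most $8\varepsilon^2N/\sigma^2$. Pinsker's inequality gives $\delta\le2\varepsilon\sqrt N/\sigma$, so $N$ is at least a constant times $n$. This proves Theorem~\ref{thm:main}.

\subsection{Other exact processes}
The lower bound in Theorem~\ref{thm:main} also holds when the path to be matched consists of $n$ independent draws from $\pi$. Record the mark $(j,\pm)$ at every draw in $C_j^\pm$. These marks are iid and occur at a rate bounded below. Their index is uniform, and their sign has conditional mean $v_j\tanh\varepsilon$. The rest of Sections~\ref{sec:guess} and~\ref{sec:cost} is unchanged.

For Corollary~\ref{cor:any}, put $j=\lceil\log_2(n/\delta)\rceil$ and keep every $j\tau$th state. The $n'$ states kept are within $n'2^{-j}\le\delta$ of independent draws. The thinned algorithm thus matches $n'$ independent draws with error $2\delta$, and the corollary follows.

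In \cite{NFM} the penalty depends on the variance of the replies at the proposed pair. Our lower bounds allow the acceptance function to depend on that variance. In Section~\ref{sec:seqlower} the variance at each pair is the same for $v=+1$ and $v=-1$. In Section~\ref{sec:cost} it is the same at all pairs in the sets $R\times C_j^\pm$. Apart from Eqn~\ref{eq:alpha}, nothing else is used.

\section{Examples}\label{sec:examples}

Fix $\delta=1/100$, and let $m$ be the mean number of calls per step. Suppose first that the target has no useful structure, so that $K\ge n$ or $\beta\le d/2$. The longest run which can be matched then has the following order.
\[
\begin{array}{c|cccc}
\text{moments} & 2 & 5/2 & 3 & p\\ \hline
\text{sequential coupling} & m & m^{3/2} & m^2 & m^{p-1}\\
\text{any coupling} & m^2 & m^3 & m^4 & m^{2p-2}
\end{array}
\]
The order $m^{3/2}$, obtained in \cite{NFM} for normal samples, is attainable by sequential coupling under a moment bound alone if and only if $p\ge5/2$.

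Next take $K$ states, finite variance and arbitrary couplings. The least $m$ has order $\sqrt{\min(n,K)}$. Hence $O(\sqrt K)$ calls per step suffice however long the run. Estimating every value of $\ell$ to accuracy $n^{-1/2}$ would take of order $K$ calls per step. A sequential coupling needs order $n$ calls per step even on four states.

Finally, in the H\"older class with arbitrary couplings,
\[
m\asymp1+n^{\gamma},\qquad\gamma=\min\Big(\frac12,\frac d{4\beta}\Big)-\frac{p-2}{2(p-1)}.
\]
So $m$ stays bounded exactly when $p>2$ and $\beta\ge d(p-1)/(2p-4)$. With three moments, $m$ has order $n^{1/4}$ for $\beta\le d/2$ and order $n^{(d-\beta)/4\beta}$ for $d/2<\beta<d$. It is bounded for $\beta\ge d$.

\section{Discussion}

Under a moment bound, the separation time is limited by replies which are too rare to be seen and large enough to move the target. A sequential coupling can tolerate an unseen shift of order $\delta/n$ in the log target, and an arbitrary coupling one of order $\delta/\sqrt n$. In the second case it is not enough to see a single rare reply. An exact path carries evidence about $\kappa$ separate parts of the target, and to imitate that evidence an algorithm must see of order $\delta\sqrt\kappa$ rare replies.

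The lower bounds are worst cases, and the hard problem depends on $n$ and $\delta$. They concern the reproduction of exact samples, which may be much harder than estimating one expectation. We do not know whether the logarithm in Corollary~\ref{cor:any} can be removed.

The algorithms need a known moment bound and independent unbiased samples. We have not tried to make their constants practical. They use a random number of calls, but stopping at $1/\delta$ times the expected total gives a fixed budget and at most doubles the error. They also keep $s$ fixed. The best separation time when $s$ is required to decrease with $m$ at a given rate remains to be found.

\subsection*{Appendix A: the normal estimator}

We prove Lemma~\ref{lem:normal} in three steps. Every subroutine uses fresh samples, so expected costs multiply by Wald's identity. We use two published results.
\begin{itemize}
\item Huber 2016~\cite{Huber}. Given $\lambda>1$, and tosses of a coin with unknown head probability $x$ satisfying $\lambda x\le1-\epsilon$ for a known $\epsilon\in(0,1)$, one can simulate a coin with head probability $\lambda x$. The expected number of tosses is at most $9.5\lambda/\epsilon$.
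\item Von Bahr and Esseen 1965~\cite{vBE}. For $1\le p\le2$ and independent centred variables $U_i$, we have $\E|\sum U_i|^p\le2\sum\E|U_i|^p$.
\end{itemize}

\smallskip\noindent\emph{Step 1: a coin.} Suppose we can toss a coin with unknown head probability $x\in[0,1]$. Let $\phi$ be the standard normal density and let $y_+=\max(y,0)$.

\begin{algorithm}[From a coin to a normal variable]\label{alg:coin}
Repeat the following trial until a value is returned.
\begin{enumerate}
\item Draw $Y$ from the density proportional to $\phi(y)e^{y_+}$.
\item Toss a Poisson$(1/2)$ number of pairs. Reject if some pair shows two heads.
\item Make a Poisson$(|Y|)$ number of tosses. Reject if $Y<0$ and there is a head, or if $Y>0$ and there is a tail. Otherwise return $Y$.
\end{enumerate}
\end{algorithm}

A value $y$ survives with probability $\exp(-x^2/2+xy-y_+)$. Multiplying by $\phi(y)e^{y_+}$ gives $\phi(y-x)$, so the output is exactly $N(x,1)$. A trial succeeds with probability $1/\int\phi(y)e^{y_+}dy>1/2$. The expected number of tosses is thus bounded by an absolute constant.

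\smallskip\noindent\emph{Step 2: a bounded variable.} Suppose we can sample a variable $U\in[0,\Lambda]$, and know that $\E U\le a$. We claim that, for any $\omega>0$, an exact $N(\E U,\omega^2)$ variable can be simulated with an expected
\begin{equation}\label{eq:layer}
O(a\Lambda/\omega^2+\Lambda/\omega)
\end{equation}
samples of $U$.

Let $w=\max(2a,\omega)$ and $\lambda=\Lambda/w$. One sample of $U$ gives a coin with head probability $\E U/\Lambda$. From it we make a coin with head probability $\E U/w\le1/2$, using at most $19\lambda$ samples on average. For $\lambda>1$ this is Huber's result. For $\lambda\le1$, toss the first coin with probability $\lambda$ and otherwise report a tail.

Step 1 and a rescaling now give $N(\E U,w^2)$ at cost $O(\Lambda/w)$. Average $\lceil w^2/\omega^2\rceil$ copies, and add independent normal noise to bring the variance up to $\omega^2$. The total cost is $O(w\Lambda/\omega^2)$, which proves the claim.

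\smallskip\noindent\emph{Step 3: a moment bound.} Put $u=\rho$ if $p\le2$, and $u=1$ if $p>2$. Let $\omega=\rho/u$. Let $\overline W$ denote the mean of a batch of $\lceil u^{-1-\nu}\rceil$ samples. Then
\[
\E|\overline W-D|^p\le2u^p.
\]
This follows from the von Bahr--Esseen inequality if $p\le2$, and is immediate otherwise.

Consequently $\Pr(|\overline W-D|>16u)\le1/8$. Take as a pilot estimate $D_0$ the median of $O(\log(1/h))$ batch means. By Hoeffding's inequality we can arrange that $|D_0-D|\le16u$ except with probability $h^2$. Call the pilot \emph{good} in this case. It uses $O(\rho^{-1-\nu}h^{-\nu})$ samples.

Condition on a good pilot. Fresh batches give copies of $V=(\overline W-D_0)/u$, and $\E|V|^p\le A=18^p$. Let $J$ be the least non-negative integer with $A2^{-J(p-1)}\le h\omega$, so that $2^J=O((h\omega)^{-\nu})$. Let $V'$ be $V$ clipped to $[-2^J,2^J]$. Then $|\E V'-\E V|\le h\omega$. We simulate $N(\E V',\omega^2)$ exactly, treating the positive and negative parts $V_\pm$ of $V$ separately and subtracting the results.

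If $p\le2$ then $\omega=1$. Apply Step 2 to each of $\min(V_\pm,2^J)$, with $a=18$ and variance $1/2$. This uses $O(2^J)$ batches on average.

If $p>2$, split each of $\min(V_\pm,2^J)$ into the layers
\[
U_0=\min(V_\pm,1),\qquad U_j=\min(V_\pm,2^j)-\min(V_\pm,2^{j-1})\quad(1\le j\le J).
\]
Then $0\le U_j\le2^j$ and, by Markov's inequality, $\E U_j\le2^{p-1}A\,2^{-j(p-1)}$. Apply Step 2 independently to each layer, with standard deviation
\[
\omega_j=c\,\omega\big(2^{-j(p-2)/4}+2^{-(J-j)/2}\big),
\]
and add the results. Here $c$ is chosen to make $2\sum_j\omega_j^2=\omega^2$. It is bounded below uniformly in $J$, since both series are geometric. By Eqn~\ref{eq:layer} the expected number of batches is at most a constant times
\[
\sum_{j=0}^J\Big(\frac{2^{-j(p-2)}}{\omega_j^2}+\frac{2^j}{\omega_j}\Big)=O\big(\omega^{-2}+2^J/\omega\big).
\]

In both cases, given a good pilot, the expected number of batches is at most a known number $\overline L=O(\omega^{-2}+\omega^{-1-\nu}h^{-\nu})$. If the simulation asks for more than $\overline L/h^2$ batches, we stop and return $D_0$. Otherwise we return $D_0$ plus $u$ times the simulated variable.

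A bad pilot has probability at most $h^2$, so the unconditional expected number of batches after the pilot is at most $2\overline L$. Multiplying by the batch size gives the cost stated in the lemma.

Given a good pilot, the simulation is stopped with probability at most $h^2$. The output is then within $h^2$ in total variation of $N(D',\rho^2)$, for some $D'$ with $|D'-D|\le h\rho$. Now $\sqrt{1-\aff}$ is a metric, and $1-\aff$ is at most the total variation distance. The two normal laws $N(D',\rho^2)$ and $N(D,\rho^2)$ have affinity at least $e^{-h^2/8}$. So the conditional law of the output has affinity at least $1-(h+h/\sqrt8)^2\ge1-2h^2$ with $N(D,\rho^2)$. Affinity is concave, and averaging over the pilot gives at least $(1-h^2)(1-2h^2)\ge1-3h^2$.

\subsection*{Appendix B: majority votes}

We prove Lemma~\ref{lem:vote}. Let $a_j$ be the largest point probability of a sum of $j$ fair signs. The standard bounds for central binomial coefficients give $a_j\le(j+1)^{-1/2}$ for all $j$, and $a_j\ge(2j+2)^{-1/2}$ for even $j$.

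For (a), differentiating the binomial tail gives
\[
\frac{d}{db}\,\E G=k\,a_{k-1}(1-b^2)^{(k-1)/2}\ge0.
\]
For $b\le k^{-1/2}$ the last factor is at least $1/2$, so the derivative is at least $\sqrt{k/8}\ge\sqrt k/3$. Since $\E G=0$ at $b=0$, the claim follows.

For (b), the expectation is largest when all $i$ constants equal $+1$. Let $Z$ be the sum of the other $k-i$ signs. By symmetry, and because $i+Z$ is odd, $\E G=\Pr(|Z|<i)$. This event contains at most $i$ possible values of $Z$, so $\E G\le i/\sqrt{k-i+1}$. For $i\le k/2$ this is at most $2i/\sqrt k$. For $i>k/2$ we have $2i/\sqrt k>1$, and there is nothing to prove.

\end{document}
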